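# Exact Clustering via Integer Programming with Linearly Many Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The clique partitioning problem asks for a partition of $n$ vertices that maximizes the total weight of the pairs placed together. Miyauchi, Sonobe, and Sukegawa (2018) gave an integer linear programming (ILP) formulation with $O(nm_{>0})$ constraints, where $m_{>0}$ is the number of positive weights. Later refinements still have $\Theta(n^3)$ constraints in the worst case. First, using different variables, we give an exact 0-1 ILP formulation with $2n+1$ constraints. It has $O(n^2)$ variables, $O(n^2)$ nonzero coefficients, and coefficients of magnitude $O(n^2)$. Second, we prove that $\Omega(n)$ constraints are necessary in the worst case, among formulations that have polynomially many binary variables and polynomially bounded integer coefficients and that remain exact under small changes of the weights. Third, under the last requirement alone, we show that the worst-case optimal number of constraints in the original variables is $\Theta(m_{>0})$. Finally, we obtain a maximum satisfiability (MaxSAT) formulation with $O(n^2)$ clauses. These results concern the size of formulations, not solver running time.

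## 1 Introduction

Many clustering tasks come with a score for each pair of objects, expressing how strongly the two belong together. The *clique partitioning problem* (CPP) of Grötschel and Wakabayashi (1989) is the standard model for such tasks. Its input is a complete graph $G=(V,E,c)$ with $V=\{1,\dots,n\}$ and rational weights $c_{ij}$. The objective is to partition $V$, into any number of clusters, so that the total weight inside the clusters is as large as possible. We write $\mathrm{OPT}(c)$ for the optimal value and $m_{>0}$ for the number of positive weights.

CPP is NP-hard, and exact solutions are usually sought with general-purpose solvers. The size of the model passed to the solver has therefore been studied in two frameworks.

**Mathematical programming formulations.** The formulation of Grötschel and Wakabayashi (1989) has one variable per pair and $3\binom n3$ triangle inequalities. Dinh and Thai (2015), for modularity maximization, and Miyauchi and Sukegawa (2015), for CPP, identified inequalities that can be deleted. Miyauchi, Sonobe, and Sukegawa (2018) brought the number down to $O(nm_{>0})$. Koshimura et al. (2022) deleted more by testing the sign of one designated weight in each inequality. Sukegawa (2026) proved that $x_{ij}+x_{jk}-x_{ik}\le1$ is needed only if $c_{ij}+c_{jk}\ge0$. All of these formulations keep $\Theta(n^3)$ constraints on, for example, random $\pm1$ weights.

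Models that assign vertices to clusters need only $n$ constraints, but their objective is quadratic (see Du et al. 2022). The usual linearizations add constraints for every weighted pair or every vertex–cluster pair, which gives $\Omega(n^2)$ constraints on dense instances. Constraints can always be merged (Bradley 1971), but merging polynomially many in this way produces exponentially large coefficients.

**Constraint satisfaction formulations.** Berg and Järvisalo (2017) gave three MaxSAT formulations. The most compact one spends order $\log n$ clauses on each pair of nonzero weight, and hence $\Theta(n^2\log n)$ clauses on dense instances. The MaxSAT formulations of Miyauchi, Sonobe, and Sukegawa (2018) have $O(nm_{>0})$ hard clauses.

### 1.1 Our Contribution

We prove the following results.

1. CPP has an exact 0-1 ILP formulation with $2n+1$ constraints, fewer than $4n^2$ variables, and fewer than $10n^2$ nonzero coefficients, each of magnitude below $12n^2$ (Theorem 2). With coefficients in $\{0,\pm1\}$, $O(n\log n)$ constraints suffice (Theorem 3).
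2. In the worst case, $\Omega(n)$ constraints are necessary for *stable* formulations with polynomially many binary variables and polynomially bounded integer coefficients (Theorem 7). Stable means that the same constraints remain exact under small sign-preserving changes of the weights.
3. In the original variables, $2m_{>0}$ inequalities suffice with exponential coefficients and post-processing, and $n(n-1)$ suffice with polynomial coefficients (Theorem 4). Stable formulations in these variables need $(\frac12-o(1))m_{>0}$ inequalities on some instances (Theorem 8).
4. CPP has a MaxSAT formulation with $O(n^2)$ clauses (Theorem 5).

For the first result, we rank the clusters, so that a partition becomes the tie relation of a weak order. This projection is known from polyhedral work (Doignon and Fiorini 2002). We then show that one quadratic equation in $2n$ vertex degrees enforces transitivity on all triples at once. Without ties, this is the count of circular triads by Kendall and Babington Smith (1940). That weak orders satisfy the equation is the classical tie correction of rank statistics (Kendall 1945), and Kułakowski (2018) also uses degrees to count triads with ties. We need the converse, that only weak orders satisfy the equation, and a linearization that costs one constraint per degree.

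For the second result, we split the variables into two sets and exchange parts of two solutions, as in the cut-and-paste arguments of communication complexity. If there are few constraints, each cluster is produced by one of the two sets. A quantitative form of Arrow's theorem then shows that a single variable essentially decides which set this is. A counting argument rules this out.

The upper bounds of the third result aggregate triangle inequalities, and the lower bound uses the hiding sets of Kaibel and Weltge (2015). It shows that the change of variables in the first result cannot be avoided. The fourth result evaluates our quadratic equation by a Boolean circuit.

## 2 Application Examples

Table 1 takes one instance from each application studied by Miyauchi, Sonobe, and Sukegawa (2018). It compares their problem $\mathrm{RP}^*(G)$ with our formulation $\mathrm{WO}(G)$, both defined in Section 3. Their counts come from their Table 2, and ours from Theorem 2.

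Table 1: Formulation sizes.

| Instance | $n$ | Constraints, $\mathrm{RP}^*$ | Constraints, WO | Nonzeros, $\mathrm{RP}^*$ | Nonzeros, WO |
|---|---|---|---|---|---|
| P1 (correlation clustering) | 669 | 12,106,852 | 1,339 | 36,320,556 | 4,471,596 |
| G34 (group technology) | 90 | 146,067 | 181 | 438,201 | 80,460 |
| C6 (community detection) | 2,549 | 13,130,379 | 5,099 | 39,391,137 | 64,958,716 |

The last row shows that when $m_{>0}$ is close to $n$, the saving in constraints need not carry over to nonzeros.

## 3 ILP Formulation

We begin with the earlier formulations. Let $P=\{(i,j):1\le i<j\le n\}$, and write $x_{ji}=x_{ij}$. Let $X_n\subseteq\{0,1\}^P$ be the set of vectors of partitions, where $x_{ij}=1$ means that $i$ and $j$ share a cluster. The standard formulation describes $X_n$ by the inequalities
$$x_{ij}+x_{jk}-x_{ik}\le1\qquad(i,j,k\text{ distinct}).$$
The problem $\mathrm{RP}^*(G)$ maximizes $c\cdot x$ over $x\in\{0,1\}^P$, keeping only the inequalities with $c_{ij}>0$ or $c_{jk}>0$. The post-processing pp returns the connected components of the graph formed by the pairs with $x_{ij}=1$ and $c_{ij}>0$.

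**Theorem 1** (Miyauchi, Sonobe, and Sukegawa 2018, Section 4.1). *The optimal value of $\mathrm{RP}^*(G)$ is $\mathrm{OPT}(c)$, and pp turns every optimal solution into an optimal partition.*

### 3.1 Our Formulation

For each ordered pair $i\ne j$ we use a variable $p_{ij}$, meaning that the cluster of $i$ is ranked strictly above that of $j$. We also use variables $u_{ik}$ for $1\le k\le 2n-1$ and $v_{ik}$ for $1\le k\le n$. All variables are binary. The formulation $\mathrm{WO}(G)$ maximizes
$$\sum_{(i,j)\in P}c_{ij}(1-p_{ij}-p_{ji})$$
subject to
$$n+\sum_{j\ne i}(p_{ij}-p_{ji})=\sum_{k=1}^{2n-1}k\,u_{ik}\qquad\forall i\in V,\tag{1}$$
$$n-\sum_{j\ne i}(p_{ij}+p_{ji})=\sum_{k=1}^{n}k\,v_{ik}\qquad\forall i\in V,\tag{2}$$
$$\sum_{i\in V}\Big(3\sum_{k=1}^{2n-1}k^2u_{ik}+\sum_{k=1}^{n}k^2v_{ik}\Big)=4n^3.\tag{3}$$
There are no other constraints. In particular, we do not impose $p_{ij}+p_{ji}\le1$.

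For an arbitrary 0-1 vector $p$, put $p_{ii}=0$ and define, for all $i,j\in V$,
$$d_{ij}=p_{ij}-p_{ji},\qquad x_{ij}=1-p_{ij}-p_{ji},\qquad d_i=\sum_{j\in V}d_{ij},\qquad t_i=\sum_{j\in V}x_{ij}.$$
Let $Q(p)=\sum_{i\in V}(3d_i^2+t_i^2)$. We call $p$ a *weak order* if there are integers $\ell_1,\dots,\ell_n$ such that $p_{ij}=1$ exactly when $\ell_i>\ell_j$.

**Lemma 1.** *Every 0-1 vector $p$ satisfies $Q(p)\le n^3$. If equality holds, then $(x_{ij})_{(i,j)\in P}\in X_n$. Equality holds for every weak order.*

*Proof.* For $(i,j,k)\in V^3$, with repetitions allowed, let
$$g(i,j,k)=-3(d_{ij}d_{jk}+d_{jk}d_{ki}+d_{ki}d_{ij})+(x_{ij}x_{jk}+x_{jk}x_{ki}+x_{ki}x_{ij}).$$
Since $d$ is antisymmetric and $x$ is symmetric,
$$\sum_{i,j,k}-d_{ij}d_{jk}=\sum_jd_j^2,\qquad\sum_{i,j,k}x_{ij}x_{jk}=\sum_jt_j^2 .$$
Hence the sum of $g$ over $V^3$ is $3Q(p)$.

Each pair is either *strict*, with $d_{ij}=\pm1$ and $x_{ij}=0$, or *tied*, with $d_{ij}=0$ and $x_{ij}=\pm1$. The value of $g$ is as follows.

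| Ties among $ij,jk,ki$ | Value of $g(i,j,k)$ |
|---|---|
| 0 | $-9$ if $d_{ij}=d_{jk}=d_{ki}$, and $3$ otherwise |
| 1 | $-3$ if the two nonzero values among $d_{ij},d_{jk},d_{ki}$ agree, and $3$ otherwise |
| 2 | $1$ or $-1$ |
| 3 | $3$ if $x_{ij}=x_{jk}=x_{ki}$, and $-1$ otherwise |

Thus $g\le3$, so $Q(p)\le n^3$, with equality exactly when $g=3$ on all of $V^3$.

Suppose that equality holds. If $x_{ij}=-1$, then $g(i,i,j)=-1$ because $x_{ii}=1$. So $x$ is a 0-1 vector, and $x_{ij}=1$ exactly on the tied pairs. No triple has exactly two ties, so $x$ is transitive.

For a weak order, $d_{ij},d_{jk},d_{ki}$ are the signs of three numbers with sum zero. Either all three vanish, in which case the three $x$-values are 1, or both signs occur. In each case $g=3$. □

**Theorem 2.** *The map $x_{ij}=1-p_{ij}-p_{ji}$ sends the feasible set of $\mathrm{WO}(G)$ onto $X_n$. Hence, for every instance of CPP, every optimal solution to $\mathrm{WO}(G)$ gives an optimal partition. The formulation has $2n+1$ constraints, $4n^2-2n$ binary variables, and $10n^2-6n$ nonzero constraint coefficients, each an integer of magnitude below $12n^2$.*

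*Proof.* The left-hand sides of (1) and (2) are $n+d_i$ and $t_i$. Since $\sum_id_i=0$,
$$\sum_{i\in V}\big(3(n+d_i)^2+t_i^2\big)=3n^3+Q(p).\tag{4}$$

Let $(p,u,v)$ be feasible. As $u$ is binary,
$$\sum_kk^2u_{ik}\le\Big(\sum_kku_{ik}\Big)^2=(n+d_i)^2,$$
and likewise $\sum_kk^2v_{ik}\le t_i^2$. Now (3) and (4) give $Q(p)\ge n^3$, so $x\in X_n$ by Lemma 1.

Conversely, take a partition and number its clusters. The resulting weak order $p$ maps to the vector of this partition, and it satisfies $1\le n+d_i\le2n-1$ and $1\le t_i\le n$. Set $u_{i,n+d_i}=v_{i,t_i}=1$ for each $i$, and set all other $u$ and $v$ to zero. Then (1) and (2) hold, and (3) follows from (4) and Lemma 1.

Finally, each of the $n(n-1)$ variables $p_{ij}$ occurs in four constraints, and each of the other $3n^2-n$ variables occurs in two. The largest coefficient is $3(2n-1)^2$. □

CPP can be solved separately on the components of the graph of positive pairs, whose nontrivial components contain at most $2m_{>0}$ vertices in total. Applied in this way, Theorem 2 gives $O(\min\{n,m_{>0}\})$ constraints and $O(\min\{n^2,nm_{>0}\})$ nonzeros.

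### 3.2 Unit Coefficients

Triangle inequalities have coefficients $\pm1$. We can match this at the cost of a logarithmic factor by checking each equation digit by digit, a standard device (see Knop, Pilipczuk, and Wrochna 2020).

**Theorem 3.** *There is a system of $O(n\log n)$ equations in $O(n^2)$ binary variables, with all coefficients and right-hand sides in $\{0,\pm1\}$, whose solutions are mapped onto $X_n$ by $x_{ij}=1-p_{ij}-p_{ji}$.*

*Proof.* Write an equation of $\mathrm{WO}(G)$ as $\sum_ja_jz_j=0$, where $z_0$ is the constant 1. Choose $\lambda=O(\log n)$ with all $|a_j|<2^\lambda$. Let $\beta_{jr}$ be the $r$th binary digit of $|a_j|$, multiplied by the sign of $a_j$. Replace the equation by
$$T_r=T_{r+1}+T'_{r+1}+\sum_j\beta_{jr}z_j\quad(0\le r<\lambda),\qquad T_r=T'_r\quad(0<r<\lambda).$$
Here $T_0=T_\lambda=T'_\lambda=0$. Each remaining $T_r$ or $T'_r$ stands for a sum of $b_r$ new binary variables minus a sum of $b_r$ further ones, with $b_r$ chosen below.

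Multiplying the $r$th equation by $2^r$, summing, and using $T_r=T_r'$ recovers the original equation. Conversely, a solution $z$ of the original equation extends to the new system by
$$T_r=T'_r=\sum_j\operatorname{sgn}(a_j)\lfloor|a_j|/2^r\rfloor z_j,$$
provided that $|T_r|\le b_r$. It suffices to ensure this for the solutions constructed in the proof of Theorem 2.

In (1) and (2), only the constant and one variable $u_{ik}$ or $v_{ik}$ contribute when $r\ge1$. So $b_r=\lceil3n/2^r\rceil$ suffices, which costs $O(n)$ variables per equation. In (3), at most $2n+1$ terms contribute. Each differs from $a_jz_j/2^r$ by less than 1, and $\sum_ja_jz_j=0$. So $b_r=2n+1$ suffices, which costs $O(n\log n)$ variables. □

## 4 ILP-Based Exact Algorithm

We now keep the original variables. Given a set $D\subseteq P$ and positive integers $w_{ijk}$, let $\mathrm{AP}(G)$ be the problem of maximizing $c\cdot x$ over $x\in\{0,1\}^P$ subject to
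$$\pm\sum_{k\ne i,j}w_{ijk}(x_{ik}-x_{jk})\le(1-x_{ij})\sum_{k\ne i,j}w_{ijk}\qquad\forall(i,j)\in D.\tag{5}$$
These are $2|D|$ inequalities. They are vacuous when $x_{ij}=0$, and they force the sum on the left to vanish when $x_{ij}=1$. Every vector of $X_n$ satisfies them. The algorithm solves $\mathrm{AP}(G)$ and applies pp.

### 4.1 Correctness

**Theorem 4.** *Let $n\ge3$.*

*(a) Let $D$ be the set of positive pairs and let $w_{ijk}=2^{k-1}$. Then $\mathrm{AP}(G)$ has $2m_{>0}$ constraints and optimal value $\mathrm{OPT}(c)$, and the algorithm returns an optimal partition.*

*(b) Let $D=P$ and draw the $w_{ijk}$ independently and uniformly from $\{1,\dots,n^4\}$. Then $\mathrm{AP}(G)$ has $n(n-1)$ constraints with coefficients of magnitude at most $n^5$. With probability at least $1-1/(n-1)$, its feasible set is exactly $X_n$.*

*Proof.* (a) Binary expansions are unique. So (5) says that if $c_{ij}>0$ and $x_{ij}=1$, then $x_{ik}=x_{jk}$ for all $k\ne i,j$. This is precisely feasibility for $\mathrm{RP}^*(G)$, and Theorem 1 applies.

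(b) View $x$ as a graph. If $x\notin X_n$, it has a connected component $H$ that is not complete. Call two vertices of $H$ *twins* if they have the same closed neighborhood, and let $b$ be the number of edges of $H$ joining non-twins.

The twin classes are cliques, there are at least two of them, and any two are either completely joined or not joined at all. Hence these $b$ edges form a connected spanning subgraph of $H$. In particular, $b\ge2$ and $H$ has at most $b+1$ vertices. The $b$ edges and the twin classes determine $H$, so there are at most $n^{2b}n^{b+1}$ such graphs $H$ for each $b$.

For each of the $b$ edges, the sum on the left of (5) is a nonzero linear form in the $w_{ijk}$, determined by $H$. It vanishes with probability at most $n^{-4}$, independently for different edges. The probability that some $H$ passes all its tests is therefore at most $\sum_{b\ge2}n^{3b+1-4b}=1/(n-1)$. □

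## 5 MaxSAT Counterpart

We use the usual soft clauses: $(x_{ij})$ if $c_{ij}>0$ and $(\neg x_{ij})$ if $c_{ij}<0$, each with weight $|c_{ij}|$. The satisfied weight differs from $c\cdot x$ by a constant, so only the hard clauses need attention.

**Theorem 5.** *There are $O(n^2)$ hard clauses, each with at most three literals, whose satisfying assignments restricted to the variables $x_{ij}$ form exactly $X_n$.*

*Proof.* We build a Boolean circuit of fan-in two that tests whether $Q(p)=n^3$. A balanced tree of adders sums $n$ bits with $O(\sum_r rn/2^r)=O(n)$ gates. Thus all the sums $\sum_jp_{ij}$ and $\sum_jp_{ji}$ take $O(n^2)$ gates. Computing $Q(p)$ from them and comparing it with $n^3$ takes $O(n\log^2n)$ more.

Add gates $x_{ij}=\neg p_{ij}\wedge\neg p_{ji}$, encode each gate by clauses (Tseitin 1968), and require the test to succeed. By Lemma 1, every satisfying assignment gives a vector of $X_n$, and every vector of $X_n$ arises from a weak order that passes the test. □

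## 6 Lower Bounds

A *formulation* consists of $R$ linear equations or inequalities in $z\in\{0,1\}^N$, together with an affine map $\varphi(z)=Lz+x^0$ that sends each feasible $z$ into $\{0,1\}^P$. It is *exact* for $c$ if the maximum of $c\cdot\varphi(z)$ over the feasible $z$ is $\mathrm{OPT}(c)$. It is *stable at $c$* if it is exact for all rational weights that are sufficiently close to $c$ and have the same signs. We do not require $\varphi(z)\in X_n$, so post-processing is allowed.

Some condition like stability is needed, because the single inequality $c\cdot x\le\mathrm{OPT}(c)$ is exact for $c$. Any exact construction whose constraints and map $\varphi$ depend only on the signs of the weights is stable. This includes $\mathrm{RP}^*(G)$, $\mathrm{WO}(G)$, and the problem in Theorem 4(a). The formulation of Sukegawa (2026) is also stable at the instances below, in which no two weights sum to zero.

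Given a graph $\Gamma$ with $h\le n/2$ vertices, we define weights $c^\Gamma$ as follows. Represent the vertices $e$ of $\Gamma$ by disjoint *blocks* $\{e,e'\}\subseteq V$. The pair inside a block has weight $3n^2$. For each edge $ef$ of $\Gamma$, the pair $ef$ has weight 3. All other pairs have weight $-1$. Thus $m_{>0}=h+|E(\Gamma)|$.

A partition that splits a block has value less than $3n^2h$. The total weight between two blocks is $0$ if they are adjacent in $\Gamma$, and $-4$ otherwise. It follows that $\mathrm{OPT}(c^\Gamma)=3n^2h$.

**Lemma 2.** *Let $S$ be the image under $\varphi$ of the feasible set of a formulation that is stable at $c^\Gamma$. If $y\in\{0,1\}^P$ and $c^\Gamma\cdot y=\mathrm{OPT}(c^\Gamma)$, then $y\in S$ if and only if $y\in X_n$.*

*Proof.* Let $c=c^\Gamma+\epsilon(2y-\mathbf 1)$ for a small rational $\epsilon>0$. Every $x\in S\cup X_n$ satisfies $c^\Gamma\cdot x\le c^\Gamma\cdot y$, and hence $c\cdot x<c\cdot y$ unless $x=y$. So each of the sets $S$ and $X_n$ contains $y$ exactly when the maximum of $c\cdot x$ over that set is $c\cdot y$. The two maxima agree by stability. □

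### 6.1 Arbitrary Binary Variables

We use the following quantitative form of Arrow's theorem. Call a triple $(Y_1,Y_2,Y_3)$ of subsets of $[N]=\{1,\dots,N\}$ *admissible* if every element of $[N]$ lies in exactly one or two of them.

**Theorem 6** (Kalai 2002; Friedgut, Kalai, and Naor 2002; see O'Donnell 2014, Section 2.5). *There is an absolute constant $K\ge1$ with the following property. Suppose that $f:2^{[N]}\to\{0,1\}$ satisfies $f(Y_1)=f(Y_2)=f(Y_3)$ with probability $\epsilon$ for a uniformly random admissible triple. Then, for some $j\in[N]$, one of the functions $\mathbf 1[j\in Y]$ and $\mathbf 1[j\notin Y]$ differs from $f$ on at most a $K\epsilon$ fraction of all sets $Y$.*

Logarithms are to base 2. Fix $a\ge1$, let $n$ be large, and put
$$\delta=\frac1{8K},\quad\gamma=\frac{\delta}{20},\quad s=\Big\lceil \frac a\gamma\Big\rceil,\quad q=\Big\lfloor\frac n{2s}\Big\rfloor,\quad M=(\lceil\delta q\rceil!)^{s-1}.$$

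Let $\Gamma$ be the complete graph on $sq$ vertices, and divide its blocks into $s$ groups of $q$ blocks. Let $\Pi$ be the set of all ways to form $q$ disjoint clusters, each the union of one block from every group. Then $|\Pi|=(q!)^{s-1}$.

Let $\chi^C\in\{0,1\}^P$ indicate the pairs inside $C$. For $\pi\in\Pi$, the vector $x^\pi=\sum_{C\in\pi}\chi^C$ lies in $X_n$ and is optimal for $c^\Gamma$. A *random pair* $(\pi,C)$ consists of a uniform $\pi\in\Pi$ and a uniform one of its $q$ clusters.

**Lemma 3.** *Let real numbers $\alpha_{\pi,C}$ be given for $\pi\in\Pi$ and $C\in\pi$. If the vector $\sum_{C\in\pi}\alpha_{\pi,C}\chi^C$ takes at most $\delta M$ values as $\pi$ ranges over $\Pi$, then $\Pr[\alpha_{\pi,C}\ne0]\le2\delta$ for a random pair.*

*Proof.* The vector determines the clusters with nonzero coefficient, since they are the nontrivial components of its support. Let $k=\lceil\delta q\rceil$. The fraction of $\Pi$ that contains $k$ specified clusters is at most $((q-k)!/q!)^{s-1}\le1/M$. So at most a $\delta$ fraction of all $\pi$ have $k$ or more nonzero coefficients. The others have fewer than $\delta q$. □

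Now consider a formulation that is stable at $c^\Gamma$ and whose constraint matrix $A$ has integer entries of magnitude at most $W$. By Lemma 2, for each $\pi\in\Pi$ we can fix a feasible $z^\pi$ with $\varphi(z^\pi)=x^\pi$. For $Y\subseteq[N]$, let $\bar Y$ be its complement, and let $z_Y$ be $z$ with the coordinates outside $Y$ set to zero. Put
$$B=(NW+1)^R\,2^{sn}.$$

**Lemma 4.** *For each $Y\subseteq[N]$, there are a set $\mathcal D_Y$ of at most $B$ vectors and bits $f_{\pi,C}(Y)\in\{0,1\}$ such that*
$$Lz^\pi_Y-\sum_{C\in\pi}f_{\pi,C}(Y)\chi^C\in\mathcal D_Y\qquad\forall\pi\in\Pi.$$

*Proof.* Classify the $\pi\in\Pi$ by the vector $Az^\pi_Y$. Each coordinate of this vector is an integer in a fixed interval of length at most $NW$, so there are at most $(NW+1)^R$ classes. Choose a representative of each class, and let $\rho$ represent the class of $\pi$.

The vectors $z'=z^\pi_Y+z^\rho_{\bar Y}$ and $z''=z^\rho_Y+z^\pi_{\bar Y}$ satisfy $Az'=Az^\rho$ and $Az''=Az^\pi$, so they are feasible. Their images $x'=\varphi(z')$ and $x''=\varphi(z'')$ satisfy
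$$x'+x''=x^\pi+x^\rho.$$
Neither image has value above $\mathrm{OPT}(c^\Gamma)$, so both have exactly this value. By Lemma 2, both lie in $X_n$.

Let $C\in\pi$. Every pair in $C$ is joined in $x'$ or in $x''$. If $C$ lies inside a cluster of $x'$, set $f_{\pi,C}(Y)=1$. Otherwise set $f_{\pi,C}(Y)=0$. In the latter case, the pairs of $C$ separated by $x'$ form a connected graph on $C$, so $C$ lies inside a cluster of $x''$. Consequently, the integer vectors
$$y=x'-\sum_{C\in\pi}f_{\pi,C}(Y)\chi^C\qquad\text{and}\qquad x''-\sum_{C\in\pi}(1-f_{\pi,C}(Y))\chi^C$$
are nonnegative, and their sum is $x^\rho$.

The vector $x^\rho$ has $q\binom{2s}2\le sn$ ones, so there are at most $2^{sn}$ possibilities for $y$ given $\rho$. The vector in the statement equals $y-x^0-Lz^\rho_{\bar Y}$, and thus takes at most $B$ values. □

**Theorem 7.** *There is an absolute constant $\gamma>0$ such that, for every $a\ge1$ and all sufficiently large $n$, some instance on $n$ vertices has the following property. Every formulation that is stable at this instance and has $N\le n^a$ binary variables, $R$ constraints, and integer constraint coefficients of magnitude at most $W$ satisfies*
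$$R\log(NW+1)\ge\gamma\,n\log n.$$
*In particular, $R=\Omega(n)$ when $N$ and $W$ are polynomially bounded.*

*Proof.* Take the instance $c^\Gamma$ above and suppose that the inequality fails. Since $s\ge2$ is fixed,
$$\log M\ge(5\gamma-o(1))\,n\log n,$$
whereas $\log B$ and $q\log(2N+1)$ are each at most $(\gamma+o(1))n\log n$. For large $n$, therefore,
$$B^4\le\delta M\qquad\text{and}\qquad(2N+1)^qB^2\le\delta M.\tag{6}$$

We first show that, on average, $f_{\pi,C}$ is close to a function of one coordinate. Fix an admissible triple, and let $Y_4$ consist of the elements that lie in two of its sets. Then $z_{Y_1}+z_{Y_2}+z_{Y_3}-z_{Y_4}=z$ for every $z$. Put
$$\alpha_{\pi,C}=f_{\pi,C}(Y_1)+f_{\pi,C}(Y_2)+f_{\pi,C}(Y_3)-f_{\pi,C}(Y_4)-1.$$
Lemma 4 and the identity $Lz^\pi=x^\pi-x^0$ give
$$\sum_{C\in\pi}\alpha_{\pi,C}\chi^C\in-x^0-\mathcal D_{Y_1}-\mathcal D_{Y_2}-\mathcal D_{Y_3}+\mathcal D_{Y_4}.$$
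This set has at most $B^4$ elements. By (6) and Lemma 3, $\alpha_{\pi,C}\ne0$ with probability at most $2\delta$.

If $f_{\pi,C}$ takes the same value on $Y_1$, $Y_2$, and $Y_3$, then $\alpha_{\pi,C}\ne0$. Let $\epsilon_{\pi,C}$ be the probability of this coincidence over a random admissible triple. Averaging over triples, we obtain $\mathbb E[\epsilon_{\pi,C}]\le2\delta$ for a random pair.

Apply Theorem 6 to each $f_{\pi,C}$, obtaining a coordinate $j_{\pi,C}$, and let $J_\pi=\{j_{\pi,C}:C\in\pi\}$. The one-coordinate function that approximates $f_{\pi,C}$ always takes different values at $Y$ and at the symmetric difference $Y\triangle J_\pi$. For fixed $\pi$ and uniform $Y$, both sets are uniform. Hence, for a random pair and an independent uniform $Y$,
$$\Pr\big[f_{\pi,C}(Y)\ne f_{\pi,C}(Y\triangle J_\pi)\big]\ge1-2K\,\mathbb E[\epsilon_{\pi,C}]\ge1-4K\delta=\tfrac12.\tag{7}$$

We next bound the same probability from above. Fix $Y$, and put $\alpha'_{\pi,C}=f_{\pi,C}(Y)-f_{\pi,C}(Y\triangle J_\pi)$. By Lemma 4,
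$$\sum_{C\in\pi}\alpha'_{\pi,C}\chi^C\in L\big(z^\pi_Y-z^\pi_{Y\triangle J_\pi}\big)-\mathcal D_Y+\mathcal D_{Y\triangle J_\pi}.$$
The set on the right has at most $B^2$ elements. It is determined by $J_\pi$ and the values of $z^\pi$ on $J_\pi$. Since $|J_\pi|\le q$, there are at most $(2N+1)^q$ choices of these data. By (6) and Lemma 3, $\Pr[\alpha'_{\pi,C}\ne0]\le2\delta\le\frac14$ for every $Y$. This contradicts (7). □

### 6.2 Original Variables

**Theorem 8.** *For all $r\ge1$ and $n\ge6r$, there is an instance on $n$ vertices with $m_{>0}=2r^2+4r$ at which every stable formulation in the variables $x\in\{0,1\}^P$, with $\varphi$ the identity, has at least $r^2$ inequalities. The coefficients may be arbitrary real numbers, and an equation counts as two inequalities.*

*Proof.* Let $\Gamma$ have vertices $a_i,b_i,e_j$ and edges $a_ib_i$, $e_ja_i$, $e_jb_i$, for $i,j\in[r]$. The instance $c^\Gamma$ has $3r+(r+2r^2)$ positive pairs.

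For $F\subseteq E(\Gamma)$, let $\widehat F\in\{0,1\}^P$ have ones inside the blocks and on all four pairs between blocks adjacent in $F$. The map $F\mapsto\widehat F$ is affine on incidence vectors, and $c^\Gamma\cdot\widehat F=\mathrm{OPT}(c^\Gamma)$. By Lemma 2, $\widehat F$ is feasible exactly when $F$ is a disjoint union of cliques.

Let $I=\{a_ib_i:i\in[r]\}$ and, identifying edge sets with incidence vectors, let
$$F_{ij}=I-a_ib_i+e_ja_i+e_jb_i.$$
Each of the $r^2$ vectors $\widehat F_{ij}$ is infeasible. For $i\ne k$ and any $j,l$,
$$F_{ij}+F_{kl}=(I-a_kb_k+e_ja_i+e_jb_i)+(I-a_ib_i+e_la_k+e_lb_k),$$
and for $j\ne l$,
$$F_{ij}+F_{il}=(I-a_ib_i+e_ja_i+e_lb_i)+(I-a_ib_i+e_la_i+e_jb_i).$$
Each graph in parentheses is a disjoint union of cliques. So the sum of any two distinct vectors $\widehat F_{ij}$ is a sum of two feasible vectors, and no inequality of the formulation is violated by both. At least $r^2$ inequalities are therefore needed. □

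Taking $r=\lfloor n/6\rfloor$ shows that stable formulations in the original variables need $\Omega(n^2)$ constraints in the worst case. Both parts of Theorem 4 are thus optimal in this sense, up to constant factors.

## 7 Conclusion

We have reduced the number of constraints in an exact 0-1 ILP formulation of CPP from $O(nm_{>0})$ to $2n+1$, while keeping $O(n^2)$ variables. In the worst case, this is optimal up to a constant factor among stable formulations with polynomially many binary variables and polynomially bounded integer coefficients.

We have not run computational experiments. The formulation $\mathrm{WO}(G)$ represents a partition once for each ordering of its clusters, and we expect its linear relaxation to be weak, so it need not be faster to solve. Any valid inequality for CPP can be added to it as a cutting plane by substituting $x_{ij}=1-p_{ij}-p_{ji}$.

Two questions remain open: whether $O(n)$ constraints suffice with coefficients in $\{0,\pm1\}$, and whether $O(m_{>0})$ constraints with polynomial coefficients suffice in the original variables.
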